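# Coarse One-Step Compression Suffices for Exact Belief Propagation over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A model supports exact belief propagation when its own beliefs can be updated without approximation, for instance by multiplying a coefficient vector by a fixed matrix. Existing universality results for such models control a single transition. We ask how many coefficients are needed to follow the true beliefs forever.

Consider a time-homogeneous Markov kernel whose one-step beliefs can be stored, by any method, in $m$ bits to total variation accuracy $1/4$. We prove that there is an exact model with $O(m\log^2(m/\delta))$ coefficients whose beliefs are probability measures within $\delta$ of the truth. This holds for every initial belief and at every time after a start-up of $O(\log(m/\delta))$ steps. No smoothness, reversibility or mixing is assumed, and the constants are absolute. Linear growth in $m$ is necessary. With $O(m^8\log^{12}(m/\delta))$ coefficients, the update can be a stochastic matrix.

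The start-up cannot be dropped. With $m$ measured at a constant multiple of the target accuracy, starting at step two costs $m^2$ coefficients in the worst case, up to logarithms and powers of the accuracy. Starting at step one can cost exponentially many. These are existence theorems, and they count coefficients, not the cost of describing the basis.

## 1 Introduction

Predicting the state distribution of a nonlinear stochastic system usually requires an approximation at every step. Amorese and Lahijanian (2025) proposed moving all approximation into the model. Their Bernstein Normalizing Flows (BNFs) are universal approximators of transition densities, and their beliefs stay in a fixed space of polynomials, where propagation is exact.

Two issues remain. First, a one-step error of $\varepsilon$ guarantees only an error of $k\varepsilon$ after $k$ steps. Second, the polynomial space grows exponentially with the state dimension, which motivated a sparse successor (Amorese and Lahijanian 2026). An approximate method may store beliefs in any nonlinear form, so it could conceivably need far less memory than every exact model. This raises the question: *how much memory does exactness cost, if the model must remain accurate at all horizons?*

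We show that, after a logarithmic start-up, it costs at most polylogarithmic factors in the number of stored quantities. Our benchmark is deliberately weak: the number of bits $m$ needed to store the belief after *one* step, to accuracy $1/4$, with an arbitrary code. For time-homogeneous dynamics, this number controls exact propagation at *all* later times and at *any* accuracy.

The contributions are:

1. An exact model of near-linear order in $m$ whose beliefs are probability measures (Theorem 1), with a converse (Proposition 1).
2. A model of polynomial order that is itself a finite Markov chain (Theorem 2). When transition densities exist, its beliefs can be taken to be Bernstein polynomials.
3. Bounds on the cost of starting at step one or two (Theorem 3), and a proof that no such theorem holds with control inputs (Proposition 2).

### Related Work

Under Doeblin's condition, the powers of a Markov operator approach a periodic finite-rank sequence (Yosida and Kakutani 1941). The waiting time depends on the spectral gap and can be arbitrarily long. Our models cover that whole transient, apart from a logarithmic start-up, with a size independent of the gap.

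For approximately bisimilar chains, Bian and Abate (2017) proved the tight bound $1-(1-\varepsilon)^k$, so a given approximation can lose all accuracy over time. Time-uniform bounds are known under spectral assumptions, both for Markov state models (Sarich, Noé and Schütte 2010) and for learned transfer operators of ergodic systems (Inzerilli et al. 2023).

The closest gap-free result we know is due to Fornace and Lindsey (2025). They compress finite reversible chains in continuous time, with spectral and nuclear norm errors of order $1/t$ times a Nyström error, and they provide algorithms. Our results are not algorithmic. In exchange, they allow general state spaces and nonreversible, reducible or periodic dynamics, and they hold in total variation from every initial state.

Several ingredients are borrowed:

- The determinant reduction follows Demuth et al. (2015), and the eigenvalue count is the volume argument of Carl and Triebel (1980).
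- Our regeneration adapts the splitting of Nummelin (1978) and Athreya and Ney (1978). We require agreement only on a finite-dimensional space of functions.
- The resolvent estimate adapts the polygon method of Dmitriev and Dynkin (1946).
- Random meshes were used by Rust (1997), and Maurey's sampling argument appears in Pisier (1981).

### Notation

The state space $X$ is standard Borel. A kernel $P$ acts on measures as $\mu P$ and on functions as $Pf$, and $\delta_x$ is a point mass. For a signed measure,
$$\|\sigma\|=\sup_E|\sigma(E)|=\sup_{0\le f\le1}|\sigma f|.$$
Markov kernels contract this norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. All $O(\cdot)$ constants are absolute.

## 2 Problem Formulation

A system $\mathbf x_{k+1}=f(\mathbf x_k,\mathbf v_k)$ with independent, identically distributed noise defines a Markov kernel $P$. From an initial belief $\mu$, the belief at time $k$ is $\mu P^k$.

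**Definition 1 (Exact model).** An exact model of *order* $N$ and *start* $\tau$ consists of a bounded measurable encoder $\mathbf a:X\to\mathbb R^N$, an $N\times N$ matrix $T$, and finite signed basis measures $\nu_1,\dots,\nu_N$. Its beliefs for $k\ge\tau$ are
$$\mathbf c_\tau=\int\mathbf a\,d\mu,\qquad \mathbf c_{k+1}=\mathbf c_kT,\qquad \hat\mu_k=\sum_i c_k(i)\nu_i .$$
Its error at time $k$ is $\sup_\mu\|\hat\mu_k-\mu P^k\|$, and its *error* is the supremum of this over $k\ge\tau$.

The model is *valid* if every $\hat\mu_k$ is a probability measure. It is *stochastic* if every $\mathbf a(x)$ is a probability vector, $T$ is a stochastic matrix, and every $\nu_i$ is a probability measure.

A conditional BNF is a valid model with start $1$. Its nonnegative-coefficient version is stochastic once the Bernstein basis is normalized. Definition 1 is broader, since $T$ need not come from a transition density on $X$.

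**Definition 2 (Coding length).** Let $m_\varepsilon(P)$ be the least integer $m\ge1$ for which there are $2^m$ probability measures such that every $\mu P$ is within $\varepsilon$ of one of them. Write $m(P)=m_{1/4}(P)$.

Any deterministic scheme that returns an $\varepsilon$-accurate one-step belief for every prior must store at least $m_\varepsilon(P)-1$ bits, whether it uses mixtures, grids or neural networks.

**Problem 1.** In terms of $m(P)$ and $\delta$, bound the order and start of a valid exact model with error at most $\delta$.

### Challenges

Transitions of arbitrarily small probability eventually matter, and they may follow arbitrarily long paths. Periodic and nearly periodic parts of the dynamics must keep their phase. A code of accuracy $1/4$ records none of this. Spectral truncation retains slow behavior, but in general it destroys positivity.

### Approach Overview

A short code forces half of every transition to be dominated by one measure of mass $O(m)$. This yields a space of dimension nearly $m$ whose distances to the successive powers of $P$ are *summable over all time*. Projection onto this space gives Theorem 1. Matching expectations on it with a regenerative chain, and then shortening the long excursions of that chain, gives Theorem 2. All proofs are in the Appendix.

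## 3 Preliminaries

Besides the scalar inequalities of Hoeffding and Bernstein, we use the following results.

**Covering.** A subset of a ball of radius $\rho$ in a real normed space of dimension $d$ is covered by $(1+2\rho/\eta)^d$ balls of radius $\eta$ centered in the subset.

**Nets** (Haussler and Welzl 1987). Let $V$ be a $d$-dimensional space of measurable functions, $\lambda$ a probability measure, and $0<\eta\le1/2$. There are $O((d+1)\eta^{-1}\log(1/\eta))$ points that meet every set $\{v>t\}$, with $v\in V$ and $t\in\mathbb R$, of $\lambda$-measure greater than $\eta$.

**Minimum modulus** (a consequence of Levin 1996, Lecture 11). If $\phi$ is holomorphic near $|z|\le17$, $\phi(0)=1$, and $|\phi|\le e^A$ there, then $|\phi|\ge e^{-CA}$ on some circle $|z|=\rho\in[2,3]$.

**Vector concentration** (Yurinskii 1976). Let $Y_i$ be independent elements of a separable Banach space with $\|Y_i\|\le B$ and $\sum\mathbb E\|Y_i\|^2\le v$. Then $D=\|\sum(Y_i-\mathbb EY_i)\|$ satisfies $\Pr(D>\mathbb ED+t)\le\exp(-ct^2/(v+Bt))$.

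**Sign patterns** (Warren 1968). A list of $s$ polynomials of degree at most $D$ in $p\le s$ real variables realizes at most $(4eDs/p)^p$ patterns in $\{\pm1\}^s$.

## 4 Exact Models over an Infinite Horizon

### 4.1 Near-Linear Order

The first step converts a code into a quantitative Doeblin condition.

**Lemma 1.** Let $0<\varepsilon\le1/4$ and $m=m_\varepsilon(P)<\infty$. There are nonnegative kernels $P_0,R$ and a measure $\Lambda$ such that, for all $x$,
$$P=P_0+R,\qquad P_0(x,\cdot)\le\Lambda,\qquad R(x,X)\le2\varepsilon,\qquad 1\le\Lambda(X)\le52m/\varepsilon .$$

In a suitable norm, $P$ is then the sum of an operator of rank $O(m)$ and a strict contraction. The next lemma is the reason errors do not accumulate.

**Lemma 2.** Let $P=F+G$ be a bounded operator on a real Banach space. Suppose $\operatorname{rank}F\le p$, $\|G\|\le3/4$ and $\sup_k\|P^k\|\le\kappa$, where $p\ge1$ and $\kappa\ge2$. For $0<\eta\le1/2$ and any integer $L\ge C\log(p\kappa/\eta)$, there is a subspace $V$ of dimension at most $CpL$ with
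$$\sum_{k\ge L}\ \sup_{\|f\|\le1}\operatorname{dist}(P^kf,V)\le\eta .$$

**Theorem 1.** Let $m=m(P)<\infty$ and $0<\delta\le1/2$. Then $P$ has a valid exact model with error at most $\delta$, start $O(\log(m/\delta))$, and order $O(m\log^2(m/\delta))$.

**Proposition 1.** If a model of order $N$ has error at most $1/16$ at a time $k$, then $m(P^k)\le6N$.

For the identity kernel on a finite set, $P^k=P$, and $m(P)$ grows without bound with the size of the set. Hence the factor $m$ in Theorem 1 is necessary, whatever start is allowed.

**Remark 1.** Theorem 1, and Theorem 2 below, use the code only through Lemma 1. They therefore hold with $m$ replaced by $\Lambda(X)\ge1$ whenever $P(x,E)\le\frac12+\Lambda(E)$ for all $x$ and $E$. This covers every bounded transition density on the unit cube.

**Remark 2.** Let $\mathbf x'=f(\mathbf x)+\sigma\mathbf v$ with $\mathbf v$ standard Gaussian in $\mathbb R^n$ and $f$ measurable. Suppose the range of $f$ is covered by $J$ balls of radius $\sigma/4$. Every one-step belief is then within $1/8$ of a mixture of $J$ fixed Gaussians, so $m(P)=O(J)$. The order is nearly linear in $J$, with no further dependence on $n$ or on the regularity of $f$.

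### 4.2 Stochastic Models

The matrix in Theorem 1 may have negative entries. To remove them, we first imitate $P$ by a countable chain of the following kind.

An *age chain* has states $(j,\ell)$ with $1\le j\le r$ and $\ell\ge0$. From $(j,\ell)$ it moves to $(j,\ell+1)$ with probability $3/4$. Otherwise it *regenerates* at some $(j',0)$, whose law may depend arbitrarily on $(j,\ell)$.

Discarding high ages could delete the only route between two regions. We keep every such route and shorten it in a way that preserves the relevant phase.

**Lemma 3.** Let $0<\delta\le1/2$ and let $H\ge Cr^3\log^4(r/\delta)$ be an integer. For every age chain there is a Markov chain on $2rH$ states with the following properties.

- Its states are the $(j,\ell)$ with $\ell<H$, together with waiting states $[j,s]$, $1\le s\le H$.
- From $[j,s]$ it counts down and enters $(j,0)$ after exactly $s$ steps.
- Started at any $(j,0)$, the two chains have laws within $\delta$ of each other at every time.

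**Theorem 2.** Let $m=m(P)<\infty$ and $0<\delta\le1/2$. Then $P$ has a stochastic exact model with error at most $\delta$, start $O(\log(m/\delta))$, and order $O(m^8\log^{12}(m/\delta))$.

This characterizes the systems that admit models of polynomial order.

**Corollary 1.** For a sequence of kernels $P_n$, the following are equivalent.

1. $m(P_n^{\tau})\le\operatorname{poly}(n)$ for some $\tau\le\operatorname{poly}(n)$.
2. Some model of order $\operatorname{poly}(n)$ has error at most $1/16$ at one time $\tau\le\operatorname{poly}(n)$.
3. Some stochastic model of order and start $\operatorname{poly}(n)$ has error at most $2^{-n}$ at all times from its start onward.

The basis measures lie outside the recursion, so they can be chosen for analytical convenience.

**Corollary 2.** In Theorem 2, suppose $X$ is the unit cube and every $P(x,\cdot)$ has a Lebesgue density. Then the basis measures can be taken to have Bernstein polynomial densities with nonnegative coefficients, of a degree depending on $P$ and $\delta$. All model beliefs are then polynomials of fixed degree, and their probabilities on boxes can be computed exactly.

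**Remark 3.** A polynomial transition density on the cube cannot achieve this in general. Any two of its rows overlap, and by compactness they overlap uniformly, so it forgets its initial belief. If $P$ has two disjoint closed classes, such a model has error at least $1/2$, whatever its degree.

## 5 Limits of Exact Propagation

### 5.1 The First Two Steps

**Theorem 3.**

**(a)** Let $0<\varepsilon\le1/4$ and $m=m_\varepsilon(P)<\infty$. There is a valid model with start $2$, error at most $9\varepsilon$, and order $O(m^2\varepsilon^{-4}\log(m/\varepsilon))$. There is also a stochastic model with the same start and error, of order $(m/\varepsilon)^{O(1)}$.

**(b)** For arbitrarily large $m$, there are a finite chain and $\varepsilon=\Theta(\log^{-2}m)$ with $m_\varepsilon(P)\le m$ such that every model with error at most $9\varepsilon$ at time $2$ has order at least $cm^2/\log^{12}m$.

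**(c)** For each fixed $0<\varepsilon\le1/4$ and arbitrarily large $m$, there is a finite chain with $m_\varepsilon(P)\le m$ such that every model with error at most $1/16$ at time $1$ has order at least $2^{c\varepsilon^2m}$.

Thus the worst-case cost is at least exponential from step one, quadratic from step two, and linear after logarithmically many steps. The last two statements hold up to the stated factors.

### 5.2 Control Inputs

A *switched model* has one matrix for each input symbol and a common basis. Its coefficient vector at the start may depend on the initial belief and on the earlier inputs.

**Proposition 2.** There are three kernels on a countable space, each with $m(P)\le C$, for which no switched model of finite order and finite start has error at most $1/4$ on all input sequences.

## 6 Conclusion

For time-homogeneous dynamics, a coarse code for one-step beliefs implies an exact model of nearly the same size that stays accurate forever after a logarithmic start-up. At polynomial cost, the model can be a finite Markov chain.

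These results concern representation. They do not bound the cost of describing the encoder, the basis, or the digits of $T$. Nor can finitely many samples guarantee accuracy at every horizon, since they cannot distinguish a zero transition probability from a sufficiently small one. Efficient construction, and the optimal exponent in Theorem 2, remain open.

## Appendix

### A.1 Proof of Lemma 1

Put $\alpha=3\varepsilon/2$. Call $x_1,\dots,x_J$ *separated* if there are disjoint sets $E_j$ with $P(x_j,E_j)\ge\alpha$. We claim that then $J<78m/\alpha=52m/\varepsilon$.

Suppose not, and put $s=13m$. Let $I$ be a uniformly random $s$-subset of $\{1,\dots,J\}$, and let $\mu_I$ be uniform on $\{x_j:j\in I\}$. For a codeword $\nu$, set $\phi_j=\min\{1,s\nu(E_j)/\alpha\}$. The mean of $\phi_j$ over all $j$ is at most $s/(\alpha J)\le1/6$.

We have $\mu_IP(E_j)\ge\alpha/s$ for $j\in I$. So $\|\mu_IP-\nu\|\le\varepsilon$ implies
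$$\frac\alpha s\sum_{j\in I}(1-\phi_j)\le\varepsilon,\qquad\text{hence}\qquad\frac1s\sum_{j\in I}\phi_j\ge\frac13 .$$
By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-s/18}<2^{-m}$. Some $\mu_IP$ is therefore close to no codeword, a contradiction.

For finite $S\subset X$, let $\Lambda_S$ be the least measure dominating all $P(x,\cdot)$ with $x\in S$. Put $\Phi(S)=\Lambda_S(X)-\alpha|S|$. Deleting a point that contributes less than $\alpha$ to the mass increases $\Phi$. When no such point remains, $S$ is separated: take $E_j$ to be the set where the density of $P(x_j,\cdot)$ is strictly largest.

Thus $\sup\Phi$ is finite, and some separated $S$ attains it within $\varepsilon/2$. For every $x$,
$$(P(x,\cdot)-\Lambda_S)_+(X)=\Lambda_{S\cup\{x\}}(X)-\Lambda_S(X)\le\alpha+\varepsilon/2=2\varepsilon .$$
In particular $S$ is nonempty. Take $\Lambda=\Lambda_S$ and $P_0(x,\cdot)=P(x,\cdot)\wedge\Lambda$. ∎

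### A.2 Proof of Lemma 2

Let $V_1$ be the span of the ranges of $G^\ell F$ for $0\le\ell<L$, so $\dim V_1\le pL$. Since $P^L-G^L=\sum_{\ell<L}G^\ell FP^{L-1-\ell}$,
$$\operatorname{dist}(P^kf,V_1)\le\kappa(3/4)^L\|f\|\qquad(k\ge L).\tag{1}$$

We next find a space that handles very large $k$. Complexify, and write $S=P^{11}=F'+G'$ with $G'=G^{11}$. Then $\|G'\|\le1/20$, $\|F'\|\le\kappa+1$, and the range $Y$ of $F'$ has dimension at most $11p$.

For $|z|\le17$, put $A(z)=zF'(I-zG')^{-1}$ and $\phi(z)=\det((I-A(z))|_Y)$. Then
$$I-zS=(I-A(z))(I-zG'),\qquad\|A(z)\|\le C\kappa,\qquad\phi(0)=1,\qquad|\phi(z)|\le\kappa^{Cp}.$$
For an invertible operator $B$ in dimension $d$, the Cayley–Hamilton theorem gives $\|\det(B)B^{-1}\|\le2^d\|B\|^{d-1}$. Also $(I-A)^{-1}=I+((I-A)|_Y)^{-1}A$. It follows that $\|(I-zS)^{-1}\|\le\kappa^{Cp}/|\phi(z)|$.

By the minimum modulus theorem, this resolvent is bounded by $\kappa^{Cp}$ on a circle $|z|=\rho\in[2,3]$. Let $\Pi$ be the Riesz projection for the spectrum of $S$ outside $|\zeta|=1/\rho$. It is real and commutes with $P$. Contour integration gives $\|S^j(I-\Pi)\|\le\kappa^{Cp}2^{-j}$. So the real part $V_2$ of its range satisfies
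$$\operatorname{dist}(P^kf,V_2)\le\kappa^{Cp}2^{-k/11}\|f\|.\tag{2}$$

The range of $\Pi$ has finite complex dimension $d$, because $S$ is a finite-rank perturbation of $G'$. Let $\mathcal B$ be its unit ball. Choose a $1/20$-net of $F'\mathcal B$ with at most $\kappa^{Cp}$ points $F'u_i$, where $u_i\in\mathcal B$. The balls $Su_i+\frac14\mathcal B$ cover $S\mathcal B$. All eigenvalues of $S$ on this range have modulus at least $1/3$, so comparing volumes gives $3^{-2d}\le\kappa^{Cp}4^{-2d}$. Hence $d\le Cp\log\kappa$.

Take $V=V_1+V_2$. Use (1) for $k<C(p\log\kappa+L)$ and (2) afterward. The sum of the distances is at most
$$C(p\log\kappa+L)\kappa(3/4)^L+2^{-L}\le\eta .\qquad∎$$

### A.3 Proof of Theorem 1

**Setup.** Apply Lemma 1 with $\varepsilon=1/4$. Put $\lambda=\sum_{j\ge0}\Lambda R^j$ and $M=\lambda(X)$, so $1\le M\le416m$. Since $\lambda R\le\lambda$ and $(Rf)^2\le\frac12R(f^2)$, the norm of $R$ on $L^2(\lambda)$ is at most $2^{-1/2}$.

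The kernels
$$K_k=P^k-R^k=\sum_{j<k}P^{k-1-j}P_0R^j$$
satisfy $K_k(x,\cdot)\le\lambda$ and $1-2^{-k}\le K_k(x,X)\le1$. Their densities lie in $[0,1]$. Consequently $\|K_kf\|_\infty\le\|f\|_2$, and their Hilbert–Schmidt norms are at most $\sqrt M$. In particular, all powers of $P$ have $L^2$ norm at most $\kappa:=4\sqrt M$.

Let $\Pi_0$ project onto the leading $p=\lceil600M\rceil$ right singular vectors of $P_0=K_1$. Put $F=P_0\Pi_0$ and $G=P_0(I-\Pi_0)+R$. Then
$$\|Gf\|_2\le(600^{-1/2}+2^{-1/2})\|f\|_2\le\tfrac34\|f\|_2,\qquad\|Gf\|_\infty\le\|f\|_2+\tfrac12\|f\|_\infty .\tag{3}$$

**Projection.** Let $\eta=c\delta M^{-5/2}$. Apply Lemma 2 on $L^2(\lambda)$ with $L=O(\log(m/\delta))$, taken large enough that $2^{-L}\le\eta$. Let $\Pi$ be the orthogonal projection onto $V$. Put $S=P^L$, $A=\Pi S$ and $e_j=(I-\Pi)S^j$. Then $\sum_{j\ge1}\|e_j\|\le\eta$, and
$$\Pi S^j-A^j=\sum_{i=1}^{j-1}A^{j-i}e_i\qquad(j\ge1).$$
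Induction gives $\|A^j\|\le2\kappa$, and hence $\|A^j-S^j\|\le3\kappa\eta$ for all $j$. For $k=jL+\ell$ with $j\ge1$ and $0\le\ell<L$, the operator $Y_k=P^\ell A^j$ therefore satisfies $\|Y_k-P^k\|\le3\kappa^2\eta$.

Put $K=K_L$. Its density has rows of $L^2$ norm at most $1$ and columns of $L^2$ norm at most $\sqrt M$. So the densities of $B_k=\mu KY_kK$ and $\mu KP^kK$ differ everywhere by at most $\beta=3\kappa^2\eta\sqrt M$. Moreover, $\mu P^{k+2L}-\mu KP^kK$ is nonnegative and has mass at most $2\eta$.

**Realization.** Store $L$ linear functionals on $V$, initially $w_\ell=(\mu KP^\ell)|_V$ for $0\le\ell<L$. Update them by
$$(w_0,\dots,w_{L-1})\longmapsto(w_1,\dots,w_{L-1},\,w_0\circ A|_V),$$
and output the measure $E\mapsto w_0(AK\mathbf 1_E)$. The successive outputs are $B_L,B_{L+1},\dots$. This is an exact model with start $3L$ and order $L\dim V=O(mL^2)$.

**Validity.** The density of $B_k$ is at least $-\beta$, and $1-2\eta-\beta M\le B_k(X)\le1+\beta M$. Put $\theta=2\beta M$ and output instead
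$$(1-\theta)B_k+\bigl(1-(1-\theta)B_k(X)\bigr)\lambda/M .$$
This has mass one. It is nonnegative because the coefficient of $\lambda$ is at least $\beta$. It needs one extra coordinate, held equal to $1$. Its error is at most $C(\eta+\beta M)\le\delta$. ∎

### A.4 Proof of Proposition 1

The model beliefs at time $k$ lie in a ball of radius $17/16$ in a space of dimension at most $N$. Cover them by $35^N$ balls of radius $1/16$. If two model beliefs lie in the same ball, the corresponding true beliefs are within $1/4$. One true belief per ball therefore forms a code, and $35^N\le2^{6N}$. ∎

### A.5 Proof of Lemma 3

Let $\Gamma_k(i,j)$ be the probability that, from $(i,0)$, the next regeneration occurs after delay $k$ at $(j,0)$. Let $u_t(i,j)$ be the probability of being at $(j,0)$ at time $t$. With $\Gamma(z)=\sum_k\Gamma_kz^k$,
$$U(z):=\sum_{t\ge0}u_tz^t=(I-\Gamma(z))^{-1}\qquad(|z|<1).$$
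Matrix norms in this proof are maximum absolute row sums. Put $Q=\lceil Cr\log(2r)\rceil$. Let $d(\theta)$ be the distance from $\theta$ to $\{2\pi a/q:a\in\mathbb Z,\ 1\le q\le Q\}$.

**Step 1: a resolvent bound.** We claim that every renewal kernel on $r$ states with delays $k\ge1$ and $\Pr(k>t)\le(3/4)^{\lfloor t/2\rfloor}$ satisfies
$$\|U(\rho e^{\mathrm i\theta})\|\le60rQ/d(\theta)\qquad(0<\rho<1).\tag{4}$$

By Dirichlet's theorem, $e^{\mathrm i\theta}=\omega e^{\mathrm i\alpha}$ with $\omega^q=1$, $q\le Q$ and $d(\theta)\le|\alpha|\le2\pi/(qQ)$. By conjugation we may assume $\alpha>0$. Take $f\in\mathbb C^r$ with $\|f\|_\infty=1$, and put $g=f-\Gamma(\rho e^{\mathrm i\theta})f$.

Let $\mathcal P$ be the convex hull of $0$ and all points $\omega^lf(j)$. Its support function is $h(\varphi)=\max_{w\in\mathcal P}\operatorname{Re}(e^{-\mathrm i\varphi}w)$. This function is nonnegative, $1$-Lipschitz, and has maximum $1$. It has at most $rq+1$ corners. At each corner $h'$ jumps upward, and between corners $h''=-h$.

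If $\min h\le1/2$, then $\sup h'\ge1/(4\pi)$. Otherwise, let $l_i$ be the lengths of the arcs between corners. Then
$$0=\int_0^{2\pi}h'\le2\pi\sup h'-\tfrac14\sum_il_i^2\le2\pi\sup h'-\frac{\pi^2}{rq+1}.$$
In both cases $h'\ge2b$ somewhere, with $b=1/(30rq)$. Since $h''\ge-1$ as a distribution, $h'\ge b$ on some interval $[\varphi-b,\varphi]$. Hence $h(\varphi)>0$, and
$$h(\varphi)-h(\varphi-t)\ge bt-2t\,\mathbf 1_{\{t>b\}}\qquad(t\ge0).$$

The value $h(\varphi)$ is attained at some $\omega^lf(i)$. We have
$$\omega^lf(i)=\omega^lg(i)+\sum_{k,j}\Gamma_k(i,j)\,e^{\mathrm ik\alpha}\rho^k\omega^{k+l}f(j),$$
and every $\rho^k\omega^{k+l}f(j)$ lies in $\mathcal P$. Taking expectations over the delay $k$ from $i$ gives
$$|g(i)|\ge\mathbb E\,[h(\varphi)-h(\varphi-k\alpha)]\ge\alpha\bigl(b-2\,\mathbb E[k;\,k>b/\alpha]\bigr).$$
Now $b/\alpha\ge Q/(60\pi r)$ and $b\ge1/(30rQ)$. By the tail bound and the choice of $Q$, the last expectation is at most $b/4$. Thus $\|g\|_\infty\ge b\alpha/2$, which proves (4).

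**Step 2: shortening long delays.** For each $j$, choose $\pi(j)$ with $\Gamma_1(j,\pi(j))\ge1/(4r)$. Let $q(j)\le r$ be the length of the cycle reached by iterating $\pi$ from $j$. Fix an integer $W$, to be chosen below, and put $p_0=(4r)^{-r(W+1)}$.

An *attempt* from $j$ draws $B\sim\operatorname{Bin}(W,\frac12)$ and runs the original process for $r+q(j)B$ regenerations. With some probability $p(j,B)\ge p_0$, all of them follow $\pi$ with delay $1$. In that event, declare success with probability $p_0/p(j,B)$.

Success has probability $p_0$ regardless of $j$ and $B$. Conditional on success, $B$ is therefore still binomial, and the endpoint $\pi^r(j)$ does not depend on it. Repeating attempts until success takes expected time at most $4r(W+1)/p_0$.

Group the original process into *blocks*. A block begins with one regeneration step. If its delay is at most $H$, the block ends. Otherwise the block is *long*, and it continues with attempts until one succeeds.

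The blocks form a Markov renewal process. Denote its renewal probabilities by $\hat u_t$ and their generating function by $\hat U$. From every state,
$$\mathbb E[\text{duration};\text{long}]\le\gamma:=(3/4)^H\bigl(H+4+4r(W+1)/p_0\bigr).$$
The difference $u_t-\hat u_t$ counts only regenerations strictly inside long blocks. Summing over the starting time and state of the block gives
$$\|u_t-\hat u_t\|\le r\gamma .\tag{5}$$

A long block has duration $Y+qB$, where $Y>H$ and $B$ is binomial and independent of $Y$, $q$ and the endpoint. Replace $Y$ by the integer $\tilde Y\in(H,H+q]$ congruent to $Y$ modulo $q$, and keep everything else. Note that $\tilde Y\le Y$.

This defines a renewal process with probabilities $\tilde u_t$ and generating function $\tilde U$. Our choice of $W$ will ensure $H\ge r(W+1)$. Then its delays are at most $2H$, so (4) applies to it as well.

**Step 3: comparison near roots of unity.** Let $\omega$ be a root of unity of order at most $Q$. Suppose $|z|<1$ and $x=|z-\omega|\le6/(rQ^2)$. We claim
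$$\|\hat U(z)-\tilde U(z)\|\le\frac{\gamma x}{(1-|z|)^2}+\frac{2e^{-W/Q^2}}{1-|z|}.\tag{6}$$

Couple the two processes block by block. After $n$ blocks they have the same endpoint, and their elapsed times $t_n,\tilde t_n$ differ by $\Delta=\sum_e(Y_e-\tilde Y_e)$. Here $e$ ranges over the long blocks, and $\mathbb E\Delta\le n\gamma$.

Condition on everything except the variables $B_e$ of the successful attempts. The conditional expectation of $z^{t_n}-z^{\tilde t_n}$ has modulus at most
$$|z|^n\,|z^\Delta-1|\prod_e\left|\frac{1+z^{q_e}}2\right|^W .$$
If every $\omega^{q_e}=1$, then $\omega^\Delta=1$, so $|z^\Delta-1|\le\Delta x$. Otherwise, for some $e$,
$$\left|\frac{1+z^{q_e}}2\right|\le\cos\frac\pi Q+\frac{rx}2\le1-\frac1{Q^2}.$$
The $n$th term therefore contributes at most $|z|^n(n\gamma x+2e^{-W/Q^2})$ to the norm. Summing over $n$ proves (6).

**Step 4: comparison at every time.** Let $A\ge2$ and $D=U-\tilde U$. For $t\ge t_0:=rQ^2A$, Cauchy's formula on $|z|=1-1/t$ gives
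$$t\,\|u_t-\tilde u_t\|\le C\int_0^{2\pi}\bigl\|D'\bigl((1-1/t)e^{\mathrm i\theta}\bigr)\bigr\|\,d\theta .$$

Where $d(\theta)>A/t$, use (4) and the identity $U'=U\Gamma'U$ for both processes. The derivatives of their kernels are bounded by $C$. This part of the integral is at most $Cr^2Q^4t/A$.

The remaining angles have measure at most $2Q^2A/t$. There, apply (5), (6) and Cauchy's estimate on disks of radius $1/(2t)$. This bounds the integrand by $Ct^2((r+A)\gamma+e^{-W/Q^2})$. Therefore
$$\|u_t-\tilde u_t\|\le Cr^2Q^4/A+CQ^2A\bigl((r+A)\gamma+e^{-W/Q^2}\bigr).$$

For $t<t_0$, the processes agree unless one of the first $t$ blocks is long. In that range $\|u_t-\tilde u_t\|\le2t_0\gamma$.

Choose $A=Cr^2Q^4/\delta$ and then $W=\lceil CQ^2\log(r/\delta)\rceil$. The hypothesis on $H$ gives $H\ge CrW\log(4r)$, so $\gamma\le e^{-W}$. With the constants chosen in this order, $\sup_t\|u_t-\tilde u_t\|\le\delta/8$ and $(3/4)^H\le\delta/2$.

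**Step 5: the finite chain.** Keep the original transitions below age $H$. Replace the move from $(i,H-1)$ to $(i,H)$ as follows: draw the endpoint $j$ and shortened duration $H+s$ of a long block from $i$, and move to $[j,s]$.

For $\ell<H$, the two chains started at $(i,0)$ occupy $(j,\ell)$ at time $t$ with probabilities $(3/4)^\ell u_{t-\ell}(i,j)$ and $(3/4)^\ell\tilde u_{t-\ell}(i,j)$, respectively. The original chain has age at least $H$ with probability at most $(3/4)^H$. Their total variation distance is thus at most $4(\delta/8)+\delta/2=\delta$. ∎

### A.6 Proof of Theorem 2

Use the setup of A.3. Equip the bounded measurable functions with the norm $\max\{\|f\|_\infty,4\|f\|_2\}$. By (3), $\|G\|\le3/4$ in this norm, and all powers of $P$ have norm at most $\kappa$.

Put $\eta=\delta/7$. Lemma 2, with tolerance $\eta/\kappa$, gives $L=O(\log(m/\delta))$ and a space $V$ of dimension $O(mL)$ such that
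$$\sum_{k\ge L}\operatorname{dist}_\infty(P^kf,V)\le\eta\qquad(0\le f\le1).\tag{7}$$
We also take $L$ large enough that $(3/4)^L\le\eta$.

**Regeneration on $V$.** The net theorem, applied to $\lambda/M$, gives points $y_1,\dots,y_r$ with $r=O(m^2L^2)$ such that
$$\lambda\{v>\max_jv(y_j)\}\le1/4\qquad(v\in V).$$
Since $P(x,E)\le\lambda(E)+1/2$, every probability measure $\sigma$ satisfies $\sigma P\{v\le\max_jv(y_j)\}\ge1/4$.

Consider the functionals $v\mapsto\int gv\,d(\sigma P)$ on $V$, where $0\le g\le4$ and $\int g\,d(\sigma P)=1$. They form a convex set, which is compact by weak-star compactness.

This set meets the convex hull of the evaluations at the $y_j$. Otherwise, some $v\in V$ would satisfy $\int gv\,d(\sigma P)>\max_jv(y_j)$ for every such $g$. That fails for the normalized indicator of $\{v\le\max_jv(y_j)\}$.

Choose $g$ representing a point of the intersection, and put $\sigma^+=\frac13(4-g)\,\sigma P$. Then $\sigma^+$ is a probability measure, and for some probability vector $w(\sigma)$,
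$$\sigma Pv=\tfrac14\sum_jw_j(\sigma)v(y_j)+\tfrac34\,\sigma^+v\qquad(v\in V).\tag{8}$$

Define a measure-valued chain $Z_t$. From $\sigma$, it regenerates at $\delta_{y_j}$ with probability $w_j(\sigma)/4$, and otherwise moves to $\sigma^+$. After its first regeneration it is an age chain. Its state $(j,\ell)$ carries the measure $\sigma_{j,\ell}$ obtained from $\delta_{y_j}$ by $\ell$ applications of $\sigma\mapsto\sigma^+$.

By (8), for every bounded measurable $\psi$,
$$\bigl|\mathbb E[Z_{t+1}\psi\mid Z_t]-Z_tP\psi\bigr|\le2\operatorname{dist}_\infty(\psi,V).$$
Apply this successively to $\psi=P^{L+t-1}f,\dots,P^Lf$ and use (7). For deterministic $Z_0$,
$$\|\mathbb EZ_tP^L-Z_0P^{t+L}\|\le2\eta\qquad\text{for all }t\ge0.\tag{9}$$

**The model.** Apply Lemma 3 with accuracy $\eta$, taking also $H\ge L$. Give $(j,\ell)$ the basis measure $\sigma_{j,\ell}P^L$, and give every waiting state the measure $\delta_{y_1}P^L$.

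Partition $X$ into finitely many measurable cells on which every $v\in V$ with $\|v\|_\infty\le2$ oscillates by at most $\eta$. Choose a representative $\bar x$ in each cell. By (7), $\|\delta_xP^k-\delta_{\bar x}P^k\|\le3\eta$ for $k\ge L$ and every $x$ in the cell.

Start $Z$ at $\delta_{\bar x}$, and draw the time $s$ and destination $j$ of its first regeneration. If $s\le L$, start the finite chain at $[j,s]$. Otherwise, an event of probability at most $\eta$, start it at a fixed state. Let $\mathbf a(x)$ be the law of the finite chain after $L$ steps.

For $t\ge L$, its output after $t$ steps is within $3\eta+2\eta+\eta+\eta=\delta$ of $\delta_xP^{t+L}$. The four terms come from the representative, (9), late regeneration, and Lemma 3. Integration extends the bound to every $\mu$. The start is $2L$ and the order is $2rH=O(m^8L^{12})$. ∎

### A.7 Proofs of Corollaries 1 and 2

For Corollary 1, statement 3 implies statement 2, and Proposition 1 shows that 2 implies 1. Given statement 1, apply Theorem 2 to $P_n^\tau$ with $\delta=2^{-n}$. Replace each state $i$ by states $(i,\ell)$, $0\le\ell<\tau$, with basis measures $\nu_iP_n^\ell$. Increase $\ell$ cyclically, applying $T$ whenever it returns to zero. This proves statement 3.

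For Corollary 2, apply Theorem 2 with accuracy $\delta/2$. Its basis measures have the form $\sigma P^L$, so they have densities. Approximate each in $L^1$ by a continuous density, and then by its normalized Bernstein approximant, to total error $\delta/2$. Because $\mathbf c_k$ is a probability vector, every belief changes by at most $\delta/2$. ∎

### A.8 Proof of Theorem 3

**(a)** Apply Lemma 1 and write $M=\Lambda(X)$. Partition $X$ into at most $2^m$ measurable cells in which rows of $P$ are within $2\varepsilon$ of each other. Choose a representative in each cell. Draw $z_1,\dots,z_r$ independently from $\Lambda/M$, where $r=\lceil Cm^2\varepsilon^{-4}\rceil$.

Fix a representative $\bar x$, and let $g\le1$ be the density of $P_0(\bar x,\cdot)$. Put
$$w_i=Mg(z_i)/r,\qquad S=\sum_iw_iP_0(z_i,\cdot).$$
Then $\mathbb ES=P_0^2(\bar x,\cdot)$, which has mass at least $1-4\varepsilon$. If its density is $q$, the density of $S$ at $y$ has variance at most $Mq(y)/r$. Hence, in $L^1(\Lambda)$,
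$$\mathbb E\|S-\mathbb ES\|_1\le\int\sqrt{Mq/r}\,d\Lambda\le M/\sqrt r\le\varepsilon/2 .$$

The summands have norm at most $M/r$ and total second moment at most $M/r$. The same holds for the $w_i$. By concentration,
$$\|S-\mathbb ES\|_1\le\varepsilon\qquad\text{and}\qquad\sum_iw_i\le1+\varepsilon$$
except with probability $2e^{-c\varepsilon^2r/M}<2^{-m}$. One sample therefore works for all representatives.

On the cell of $\bar x$, set $b_i(x)=w_i/(1+\varepsilon)$ and add the missing mass to $b_1$. For every set $E$,
$$\sum_ib_i(x)P(z_i,E)\ge S(E)-\varepsilon\ge P^2(\bar x,E)-6\varepsilon\ge P^2(x,E)-8\varepsilon .$$
Both ends involve probability measures, so this is a total variation bound. By contraction,
$$\Bigl\|\delta_xP^k-\sum_ib_i(x)\,\delta_{z_i}P^{k-1}\Bigr\|\le8\varepsilon\qquad(k\ge2).$$

Take a model from Theorem 1 or 2 with error $\varepsilon$, start $\tau\ge2$ and encoder $\mathbf a$. Add coordinates $(i,k)$ for $2\le k\le\tau$, with basis measures $\delta_{z_i}P^{k-1}$. Encode $x$ by the weights $b_i(x)$ on $(i,2)$. Send $(i,k)$ to $(i,k+1)$ for $k<\tau$, and send $(i,\tau)$ to $\mathbf a(z_i)$. This adds at most $r\tau$ coordinates and has error at most $9\varepsilon$.

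**A coding bound for (b) and (c).** Suppose $P$ has $J$ distinct rows, all dominated by a measure of mass $M$. By the variance computation above, the average of $t$ rows sampled from a mixture has expected $L^1$ error at most $\sqrt{M/t}$. Therefore
$$m_\varepsilon(P)\le1+\lceil M/\varepsilon^2\rceil\log_2J .\tag{10}$$

**(b)** Let $b$ be large, $d=b^2$ and $q=2\lceil\log d\rceil$. Let $\Xi$ consist of the vectors in $\{0,\pm1\}^d$ with exactly one nonzero entry in each of $b$ consecutive blocks of length $b$. By Carathéodory's theorem, some law $\xi$ on at most $(d+1)^q$ points of $\Xi$ has the same moments as the uniform law through degree $q$.

The chain has three disjoint layers and an absorbing state:

- A state $x\in\operatorname{supp}\xi$ moves to $(z,x_z)$, with $z$ uniform on the support of the vector $x$.
- A state $(z,s)\in\{1,\dots,d\}\times\{\pm1\}$ moves to a uniform $y\in\Xi$ conditioned on $y_z=s$.
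- A state $y$ moves to the absorbing state.

The rows are dominated by a measure of mass $4b+1$. With $\varepsilon=c/\log^2b$, (10) gives $m_\varepsilon(P)\le m:=\lceil Cb\log^6b\rceil$. It suffices to rule out order $N\le d/2$.

Let $f_x$ be the density of $P^2(x,\cdot)$ with respect to the uniform law on $\Xi$. Then $0\le f_x\le2b$ and $\mathbb E_y[f_x(y)y]=x/b$. The model's densities $g_x$ on this layer span a space of dimension at most $N$, and $\|f_x-g_x\|_1\le18\varepsilon$.

Take an Auerbach basis $v_i$ of this space in $L^1$, so that the basis vectors and coordinate functionals have norm one. Then $|g_x|\le2\sum_i|v_i|$, and this common bound has mean at most $d$. Set every $g_x$ to zero where the bound exceeds $d^3$, an event of probability at most $d^{-2}$. This does not increase the dimension.

The resulting errors $e_x=f_x-g_x$ satisfy $\|e_x\|_1\le19\varepsilon$ and $\|e_x\|_\infty\le2d^3$. By interpolation, $\|e_x\|_{q/(q-1)}\le C\varepsilon$.

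Let $\Pi$ project onto the orthogonal complement of the vectors $\mathbb E_y[g_x(y)y]$, so $\operatorname{tr}\Pi\ge d/2$. For $x\sim\xi$ we have $\mathbb E\,xx^\top=I/b$. Hölder's inequality gives
$$\frac12\le\frac{\operatorname{tr}\Pi}{b^2}=\mathbb E_{x,y}\bigl[e_x(y)\langle\Pi x,y\rangle\bigr]\le C\varepsilon\,\|\langle\Pi x,y\rangle\|_q .$$

Since $q$ is even, moment matching lets us take $x$ uniform in the last norm. The blocks are independent, so Bernstein's inequality gives, for fixed $u$,
$$\|\langle u,y\rangle\|_q\le C\bigl(\sqrt{q/b}\,|u|_2+q|u|_\infty\bigr).$$
Applying this to the rows of $\Pi$ gives $\|\,|\Pi x|_\infty\|_q\le Cd^{1/q}q\le Cq$. Also $|\Pi x|_2\le\sqrt b$. Applying it again with $u=\Pi x$ gives $\|\langle\Pi x,y\rangle\|_q\le Cq^2$.

Thus $1/2\le C\varepsilon q^2$, which is false when the constant in $\varepsilon$ is small enough. Hence $N>b^2/2\ge cm^2/\log^{12}m$.

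**(c)** From $z\in\{1,\dots,d\}$, move to $y\in\{\pm1\}^d$ with density $1+y_z$ relative to the uniform law. Then move to an absorbing state. By (10), $m_\varepsilon(P)\le m:=\lceil C\varepsilon^{-2}\log d\rceil$.

Let $g_z$ be the time-one densities on $\{\pm1\}^d$ of a model of order $N$ with error at most $1/16$. The vectors $v(y)=(g_z(y)-1)_z$ lie in a space of dimension at most $N+1$, and $\mathbb E|v(y)-y|_1\le d/8$. So at least half of the points $y$ satisfy $|v(y)-y|_1\le d/4$.

Cover the $\ell^1$ ball of radius $2d$ in this space by $33^{N+1}$ balls of radius $d/8$. Enlarged to radius $3d/8$, they cover half of the cube. Each sign disagreement with a center costs at least $1$. By Hoeffding's inequality, each enlarged ball therefore contains at most a fraction $e^{-d/32}$ of the cube. It follows that $N\ge cd\ge2^{c\varepsilon^2m}$ for large $d$. ∎

### A.9 Proof of Proposition 2

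Fix a set $\mathcal L$ of nonempty binary words. The states are all binary words, a dead state, and an absorbing accepting state. The inputs act as follows.

- Input $a\in\{0,1\}$ sends $w$ to $wa$ with probability $1/10$, and otherwise to the dead state. It fixes the dead state.
- Input $\#$ sends words in $\mathcal L$ to the accepting state. It sends all other words, and the dead state, to the empty word.

Every row is within $1/10$ of one of three point masses, so each kernel has $m(P)\le C$.

Start at the empty word and apply $\#$ until the model has started. For a word $w$ of length $\ell$, then repeat the input $w\#$ exactly $2\cdot10^\ell$ times. The acceptance probability is $0$ if $w\notin\mathcal L$, and at least $1-e^{-2}$ if $w\in\mathcal L$.

A model with error at most $1/4$ therefore decides membership by the sign of its acceptance probability minus $1/2$. For order $N$, this is a polynomial of degree $e^{O(\ell)}$ in $3N^2+2N$ parameters.

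By Warren's bound, models of order at most $\ell$ realize only $e^{O(\ell^3)}$ of the $2^{2^\ell}$ possible sets of words of length $\ell$. For every large $\ell$, choose the words of that length in $\mathcal L$ to form an unrealized set. No finite order then suffices. ∎
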